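\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{Theo}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Coro}{Corollary}
\newtheorem{Lem}{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OO}{\operatorname{O}}
\newcommand{\oo}{\operatorname{o}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}

\title{Minimax uniform rates for additive and interaction frontiers using iterated regression on high order moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} We study the frontier of a random pair when it is a sum of smooth functions of a few covariates each. The conditional distribution belongs to the Hall class, with a tail index which may depend on all the covariates. We find the minimax rate of uniform convergence, logarithmic factors included, for every interaction structure and every H\"older continuous tail index function. Its exponent is free from the curse of dimensionality, and it is governed by a max-min of the tail index instead of its maximum. The rate is attained almost surely by one estimator, which adapts to the structure, the smoothness and the tail index.

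\section{Introduction}

Suppose that $(X_1,Y_1),\ldots,(X_n,Y_n)$ are drawn independently from the distribution of a pair $(X,Y)$, where $X$ takes its values in $E=[0,1]^d$ and, given $X=x$, the variable $Y$ has a finite right endpoint $g(x)$. How well the frontier $g$ can be recovered depends on the tail index $\alpha(x)$, the exponent for which $\PP(Y\geq g(x)-u\,|\,X=x)$ has order $u^{\alpha(x)}$ as $u\downarrow0$. Following Girard and Jacob (2008), Girard {\it et al.} (2013, 2014) estimate $g$ by kernel regression on high powers of $Y$. For a frontier with H\"older exponent $s\leq1$, the best uniform rate given in Girard {\it et al.} (2014) is, up to a logarithmic factor,
\begin{equation}
\label{old}
n^{-s/(d+\overline{\alpha}s)}, \qquad \overline{\alpha}=\max_x \alpha(x).
\end{equation}
This rate deteriorates with each additional covariate, and it is dictated by the place where the data are scarcest near the frontier. We show that both defects disappear when the frontier has an additive structure. If $g(x)=g_1(x_1)+\cdots+g_d(x_d)$ with components of any smoothness $s>0$, the minimax uniform rate is, up to a logarithmic factor,
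\begin{equation}
\label{new}
n^{-s/(1+\alpha^*s)}, \qquad \alpha^*=\max_{1\leq j\leq d}\ \max_{t\in[0,1]}\ \min_{x:\,x_j=t}\alpha(x),
\end{equation}
provided that $\alpha^*\leq2$. Thus it is enough that each hyperplane $\{x_j=t\}$ contains one point where the frontier is sharp. The whole frontier can then be estimated at a fast rate, possibly faster than $n^{-1/2}$, however large $\alpha$ is elsewhere. No structure is imposed on the distribution of $g(X)-Y$ as a function of $X$, beyond mild continuity of its leading tail term. Our theorems give the exact rate for all values of the tail index and for arbitrary, possibly overlapping, interactions of unequal smoothness.

For unstructured frontiers, minimax rates in the $L^1$ sense go back to H\"ardle {\it et al.} (1995). Hall {\it et al.} (1997) treat the case $d=1$ with an unknown tail index larger than 2, and Hall and Van Keilegom (2009) study a local linear estimator. Jirak {\it et al.} (2014) adapt to the smoothness and to the tail index when $d=1$. For identically distributed errors, the uniform rate $(\log n/n)^{s/(d+\alpha s)}$ is due to Drees {\it et al.} (2019) when $d=1$ and to Selk {\it et al.} (2022) in general. Additive frontiers are considered by Wang {\it et al.} (2020) and Fang {\it et al.} (2022). They recover the shape of $g$ from a conditional mean or quantile, which must therefore be tied to the frontier, and their rates are those of ordinary regression. When the errors have a common known density, the general theory of Baraud {\it et al.} (2017) gives faster rates over linear sieves, in an integrated Hellinger loss. To our knowledge, a uniform rate such as~(\ref{new}) was not available for $d\geq2$ even with a constant tail index, and the max-min index has not appeared before.

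In mean regression, the principle that the rate depends only on the order of the interactions is due to Stone (1985, 1994); see also Huang (1998). An endpoint is not a linear functional of the distribution, so the averaging arguments behind this principle do not apply to it. We restore linearity with the high order moments method, applied to the residuals from a current estimate and repeated with increasing orders. The tail index can only be estimated at a slow $d$-dimensional rate. Its effect is removed by Richardson extrapolation, in the spirit of the higher order orthogonality of Mackey {\it et al.} (2018). The max-min index then comes from a weighted inequality for interaction spaces, Proposition~\ref{stab}. Its proof starts from weighted marginal integration, as in Fan {\it et al.} (1998), and it is turned into a kernel by the duality familiar from optimal recovery (Donoho, 1994). Adaptation relies on the method of Lepski (1990).

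Section~\ref{main} describes the model and the estimator and states the results, which are proved in Section~\ref{proof}. Four technical lemmas are collected in the Appendix.

\section{Main results}
\label{main}

We fix $M\geq2$, $\beta>0$, $\eta\in(0,1]$, an integer $q\geq1$ and a nondecreasing function $\omega\geq0$ with $\omega(0+)=0$. We write $\|\cdot\|$ for the maximum norm on $\RR^d$ and $\|\cdot\|_\infty$ for the supremum norm on $E$. Let $f$ be the density of $X$. Our first assumption is the second order condition of Hall (1982).

{\bf $(SP)$} The variable $U=g(X)-Y$ is nonnegative and, for all $x\in E$ and $u\in[0,1]$,
$$
\left|\PP(U\leq u\,|\,X=x)-C(x)\,u^{\alpha(x)}\right|\leq M u^{\alpha(x)+\beta}.
$$

{\bf $(A_1)$} The functions $f$, $C$ and $\alpha$ take their values in $[1/M,M]$, $\|g\|_\infty\leq M$, and for all $x,z\in E$,
$$
|g(x)-g(z)|\vee|\alpha(x)-\alpha(z)|\leq M\|x-z\|^{\eta},\qquad |(fC)(x)-(fC)(z)|\leq\omega(\|x-z\|).
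$$

Let $\mathcal P$ be the class of distributions satisfying $(SP)$ and $(A_1)$. A distribution which satisfies the semiparametric assumptions of Girard {\it et al.} (2014) on $E$ belongs to such a class. Unless otherwise stated, constants and $\OO(\cdot)$ terms depend only on $(d,M,\beta,\eta,q)$. The terms $\oo(1)$ and the phrase ``for $n$ large enough'' are uniform over $\mathcal P$ and may also depend on $\omega$.

The information which one observation with tail index $a$ carries on a shift of size $\eps$ of its endpoint will be measured by
$$
I(\eps,a)=\eps^2\int_{\eps^{-1/(1+\beta)}}^{1/\eps}p^{1-a}\,dp .
$$
As $\eps\downarrow0$, this has order $\eps^2\log(1/\eps)$ if $a=2$ and order $\eps^{\gamma(a)}$ otherwise, where
$$
\gamma(a)=a \ \textrm{ if } a\leq2,\qquad \gamma(a)=\frac{a+2\beta}{1+\beta} \ \textrm{ if } a>2 .
$$

We first explain how to turn a linear smoother into a frontier estimator. Put
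$$
\kappa=\frac{1}{2M+4d/\eta},\qquad \nu=\frac{\kappa\,(1\wedge\beta)}{2},
$$
and let $J$ be the smallest even integer with $\nu J\geq 2M+1$. Take disjoint subsets $\mathcal N_0,\mathcal N_1,\ldots$ of $\{1,\ldots,n\}$ of sizes $n_0=\lfloor n/2\rfloor$ and $n_k=\lfloor n/(4k^2)\rfloor$, $k\geq1$.

{\it Step 1: preliminary estimates.} Let $p_0=n^\kappa$ and $b=1/\lceil p_0^{2/\eta}\rceil$. Partition $E$ into cubes of side $b$ and let $Q(x)$ be the cube containing $x$. For $j=0,1,2$, set
$$
L_j(x)=\log\Big(\frac{1}{n_0b^d}\sum_{i\in\mathcal N_0}e^{2^jp_0Y_i}\,\ind_{\{X_i\in Q(x)\}}\Big).
$$
Let $\widehat\alpha(x)$ be a point of $[1/M,M]\cap n^{-1}\ZZ$ nearest to $(L_2-3L_1+2L_0)(x)/\log2$, and let
$$
\widetilde g=\frac{L_2-2L_1+L_0}{p_0},\qquad \widehat\rho=\exp\left(L_0-p_0\widetilde g+\widehat\alpha\log p_0\right).
$$
The last function estimates $\rho=f\,C\,\Gamma(\alpha+1)$. If some cube is empty, take $\widetilde g=0$ and $\widehat\alpha=\widehat\rho=1$.

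{\it Step 2: pseudo-responses.} Let $\tau\in(0,1)$. Given a function $G$ and a level $\Delta>0$, put $p_-=(\tau\Delta)^{-1/(1+\beta)}$, $p_+=\tau/\Delta$ and
$$
W_{G,\Delta}(x,y)=\frac{\displaystyle\sum_{j=0}^J(-1)^j\binom Jj2^{j\widehat\alpha(x)}\int_{p_-}^{p_+}e^{2^jp\,(y-G(x))}\,dp}{\displaystyle\widehat\rho(x)\int_{p_-}^{p_+}p^{1-\widehat\alpha(x)}\,dp}.
$$
This is a combination of high powers of $e^{y-G(x)}$. If $\|G-g\|_\infty\leq\Delta$, the conditional mean of $W_{G,\Delta}(X,Y)$ turns out to be $(g-G)/f$, up to a small multiple of $\Delta$.

{\it Step 3: iteration.} Let $K$ be a Borel kernel on $E\times E$, $\eps$ a target accuracy and $\Lambda\geq1$. Put $\Delta_k=2^k\Lambda\eps$ and let $k_0$ be the smallest integer $k\geq0$ with $\Delta_k\geq n^{-\nu}$. Start from $G_{k_0}=\widetilde g$ and, for $k=k_0,\ldots,1$, let
\begin{equation}
\label{iter}
G_{k-1}(x)=\int_EK(x,z)\,G_k(z)\,dz+\frac1{n_k}\sum_{i\in\mathcal N_k}K(x,X_i)\,W_{G_k,\Delta_k}(X_i,Y_i).
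\end{equation}
The output is $G_0$. For a constant $A\geq1$, consider the following condition.

{\bf $(K)$} There are at most $n^A$ distinct functions $K(x,\cdot)$ and, for all $x,z\in E$,
$$
\int_E|K(x,t)|\,dt\leq A,\quad |K(x,z)|\leq \frac{A\,n}{\log n}\,I(\eps,\alpha(z)),\quad \Big|\int_EK(x,t)g(t)\,dt-g(x)\Big|\leq A\eps .
$$

\begin{Theo}
\label{transfer}
For every $A\geq1$ there are $\tau$ and $\Lambda$, depending only on $(A,d,M,\beta,\eta)$, such that the following holds for $n$ large enough. For every distribution in $\mathcal P$, every $\eps\in[n^{-2M},2n^{-\nu}]$ and every kernel $K$, possibly depending on the observations indexed by $\mathcal N_0$,
$$
\PP\big((K)\textrm{ holds and }\|G_0-g\|_\infty>\Lambda\eps\big)\leq n^{-2M-1}.
$$
\end{Theo}

At accuracy $\eps$, frontier estimation can thus be handled as a mean regression problem with noise variance $\eps^2/I(\eps,\alpha(x))$. This variance may change by powers of $n$ across $E$, so the choice of $K$ is delicate.

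We now introduce the structural assumption. For $S\subset\{1,\ldots,d\}$, write $x=(x_S,x_{-S})$ with $x_S=(x_j)_{j\in S}$. An integral or a minimum over an empty set of variables means evaluation. Let $\mathcal S$ be a nonempty family of nonempty subsets of $\{1,\ldots,d\}$ and let $\mathbf s=(s_S)_{S\in\mathcal S}$, with $s_S\in[\eta,q]$.

{\bf $(A_2)$} $g(x)=\sum_{S\in\mathcal S}g_S(x_S)$. The partial derivatives of $g_S$ of order at most $m_S=\lceil s_S\rceil-1$ are bounded by $M$, and those of order $m_S$ are H\"older continuous with exponent $s_S-m_S$ and constant $M$.

For a function $\alpha$ as in $(A_1)$, let $\mathcal P(\mathcal S,\mathbf s,\alpha)$ consist of the distributions in $\mathcal P$ which satisfy $(A_2)$ and have tail index function $\alpha$. Set
$$
\Psi_S(\eps,\alpha)=\inf_{x_S}\int I(\eps,\alpha(x_S,x_{-S}))\,dx_{-S},
$$
and define $\eps_n=\eps_n(\mathcal S,\mathbf s,\alpha)\in(0,e^{-2M}]$ by
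\begin{equation}
\label{rate}
\min_{S\in\mathcal S}\ \eps_n^{|S|/s_S}\,\Psi_S(\eps_n,\alpha)=\frac{\log n}{n}.
\end{equation}
By Lemma~\ref{lemI}, for $n$ large enough this equation has a unique solution, and $n^{-2M}\leq\eps_n\leq n^{-\nu}$.

Two more steps complete the estimator. A dyadic number is an integer power of 2. Dyadic intervals of $[0,1]$ are closed on the left and open on the right, except that they contain 1 when they end there. For a dyadic $h\leq1$, let $V_S(h)$ be the space of functions of $x_S$ which, on each dyadic cube of side $h$, are polynomials of degree less than $q$ in each variable.

{\it Step 4: the kernel.} Given $\eps$, let $w(z)=2n\,I(\eps,\widehat\alpha(z))/\log n$. For each nonempty $S\subset\{1,\ldots,d\}$, let $h_S$ be the smallest dyadic number such that
$$
h_S^{|S|}\,\inf_{x_S}\int w(x_S,x_{-S})\,dx_{-S}\geq1 .
$$
Let $V$ be the sum of the spaces $V_S(h_S)$ over those $S$ for which $h_S\leq2\eps^{1/q}$. Partition $E$ into $\lceil n^{2M/\eta}\rceil^d$ equal cubes and let $\chi(x)$ be the center of the cube containing $x$. For each center $\chi$, choose a Borel function $\ell_\chi$ such that
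\begin{equation}
\label{kernel}
\int_E|\ell_\chi|\leq A_0,\qquad |\ell_\chi|\leq A_0\,w,\qquad \int_E\ell_\chi\,v=v(\chi)\ \textrm{ for all } v\in V,
\end{equation}
or take $\ell_\chi=0$ if there is none. Since $\widehat\alpha$ ranges over a finite set of functions, this choice raises no measurability issue. Let $\widehat g^{\,\eps}$ be the output of Step~3 for $K(x,\cdot)=\ell_{\chi(x)}$.

{\it Step 5: the accuracy.} Let $\mathcal E$ be the set of dyadic numbers in $[n^{-2M},2n^{-\nu}]$. Let $\widehat\eps$ be the smallest $\eps\in\mathcal E$ such that $\|\widehat g^{\,\eps}-\widehat g^{\,\eps'}\|_\infty\leq2\Lambda\eps'$ for all $\eps'\in\mathcal E$ with $\eps'\geq\eps$. The estimator $\widehat g_n$ is $\widehat g^{\,\widehat\eps}$, truncated to $[-M,M]$.

\begin{Theo}
\label{upper}
The constants $A_0$, $\tau$ and $\Lambda$ can be chosen, depending only on $(d,M,\beta,\eta,q)$, so that for $n$ large enough, for all $(\mathcal S,\mathbf s,\alpha)$ and every distribution in $\mathcal P(\mathcal S,\mathbf s,\alpha)$,
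$$
\PP\left(\|\widehat g_n-g\|_\infty>6\Lambda\eps_n\right)\leq n^{-2M}.
$$
Consequently $\EE\|\widehat g_n-g\|_\infty\leq(6\Lambda+2M)\,\eps_n$ and, almost surely, $\|\widehat g_n-g\|_\infty\leq6\Lambda\eps_n$ eventually.
\end{Theo}

The estimator does not use $\mathcal S$, $\mathbf s$ or $\alpha$. The next result shows that knowing them would not improve the rate, whatever the function $\alpha$ is.

\begin{Theo}
\label{lower}
There is a constant $c>0$ such that, for $n$ large enough and all $(\mathcal S,\mathbf s,\alpha)$,
$$
\inf_{\overline g_n}\ \sup_{\mathcal P(\mathcal S,\mathbf s,\alpha)}\PP\left(\|\overline g_n-g\|_\infty\geq c\,\eps_n\right)\geq\frac12,
$$
where the infimum runs over all estimators.
\end{Theo}

The minimax risk therefore has the exact order $\eps_n$. In the proof of Theorem~\ref{lower}, $f$ and $C$ are known and only one component is nonzero. Estimating the whole frontier is thus no harder than estimating its hardest component when the others are known. The exponent of the rate is explicit.

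\begin{Coro}
\label{coro}
Let $\alpha_S=\max_{x_S}\min_{x_{-S}}\alpha(x_S,x_{-S})$. Up to a factor lying between two powers of $\log n$, the minimax uniform rate on $\mathcal P(\mathcal S,\mathbf s,\alpha)$ is
$$
\max_{S\in\mathcal S}\ n^{-s_S/(|S|+\gamma(\alpha_S)\,s_S)}.
$$
If $\alpha$ is constant, all $s_S$ are equal to $s$ and $m=\max_{S\in\mathcal S}|S|$, the exact order is $(\log n/n)^{s/(m+\gamma(\alpha)s)}$ for $\alpha\neq2$ and $n^{-s/(m+2s)}$ for $\alpha=2$.
\end{Coro}

Taking for $\mathcal S$ the family of singletons gives~(\ref{new}). Taking $\mathcal S=\{\{1,\ldots,d\}\}$ gives~(\ref{old}) when $\overline\alpha\leq2$, and a faster rate when $\overline\alpha>2$. As an example, let $g$ be additive with smoothness $s$ and let
$$
\alpha(x)=1+c\sum_{j<k}(x_j-x_k)^2,\qquad c>0,
$$
so that $\alpha=1$ on the main diagonal only. For $a\geq1$, the ratio $I(\eps,a)/I(\eps,1)$ lies between $\eps^{a-1}$ and $\eps^{(a-1)/(1+\beta)}$. A Gaussian integral shows that $\Psi_{\{j\}}(\eps,\alpha)$ has order $\eps\,[\log(1/\eps)]^{-(d-1)/2}$, so that $\eps_n$ has order
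$$
\left(\frac{(\log n)^{(d+1)/2}}{n}\right)^{s/(s+1)} .
$$
For $s>1$ this is faster than $n^{-1/2}$ for all $d$ and $c$, whereas for $d\geq2$ the exponent in~(\ref{old}) tends to 0 as $d$ or $c$ grows.

For positive responses and a frontier bounded away from 0, products of components are covered by applying the results to $\log Y$, with $\beta\wedge1$ in place of $\beta$ and a larger $M$. We do not adapt to $\beta$, but when all the $\alpha_S$ are at most 2 the exponent does not involve it, and any positive lower bound may be used. The dimension is fixed throughout, and our constants are large: the results concern rates, not finite sample performance.

\section{Proofs of the main results}
\label{proof}

We write $m(p\,|\,x)=\EE(e^{-pU}\,|\,X=x)$. The preliminary estimates of $g$ and $\alpha$ only need to converge at some polynomial rate, however slow.

\begin{Prop}
\label{pilot}
For $n$ large enough, there is an event $\Omega_n$, determined by the observations indexed by $\mathcal N_0$, such that $\PP(\Omega_n^c)\leq n^{-2M-2}$ and on which
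$$
\|\widetilde g-g\|_\infty\leq n^{-\nu},\qquad\|\widehat\alpha-\alpha\|_\infty\leq n^{-\nu},\qquad\|\rho/\widehat\rho-1\|_\infty=\oo(1).
$$
\end{Prop}

\begin{proof}[\bf Proof of Proposition~\ref{pilot}]
Let $Q$ be a cube of Step~1, $x\in Q$ and $p\in\{p_0,2p_0,4p_0\}$. The oscillations of $g$ and $\alpha$ on $Q$ are at most $Mb^\eta\leq Mp_0^{-2}$. Hence the variables $\xi_i=e^{p(Y_i-g(x))}\ind_{\{X_i\in Q\}}$ lie in $[0,2]$. Denote by $\rho_Q$ the average of $\rho$ over $Q$. Since $p_0^{-(1\wedge\beta)}=n^{-2\nu}$, Lemma~\ref{lemm} gives
$$
\EE\xi_i=\int_Qe^{p(g(z)-g(x))}f(z)\,m(p\,|\,z)\,dz=b^d\rho_Q\,p^{-\alpha(x)}\left(1+\OO(n^{-2\nu})\right).
$$
By the choice of $\kappa$, $nb^dp_0^{-M}\geq2^{-d}n^{1/2}$. Bernstein's inequality then shows that the empirical mean of the $\xi_i$ has relative error at most $n^{-1/8}$, except with probability $2\exp(-cn^{1/4})$ for a constant $c>0$. This relative error does not depend on $x\in Q$. Let $\Omega_n$ be the event that the bound holds for the three values of $p$ and all the cubes, of which there are at most $n$. As $2\nu\leq\kappa\leq1/8$, on $\Omega_n$ we have, uniformly in $x$,
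$$
L_j(x)=\log\rho_{Q(x)}+2^jp_0\,g(x)-\alpha(x)\log(2^jp_0)+\OO(n^{-2\nu}),\qquad j=0,1,2 .
$$
It follows that $p_0(\widetilde g-g)$ and $\widehat\alpha-\alpha$ are $\OO(n^{-2\nu})$, and that $\log\widehat\rho(x)=\log\rho_{Q(x)}+\OO(n^{-2\nu}\log n)$. Finally, $\rho_{Q(x)}/\rho(x)=1+\OO(\omega(b)+b^\eta)$.
\end{proof}

The next result is the linearization on which Theorem~\ref{transfer} rests. In it, $\widehat\alpha$, $\widehat\rho$ and $G$ are treated as fixed functions.

\begin{Prop}
\label{pseudo}
There are a constant $c_0\geq1$, not depending on $\tau$, and a constant $c_\tau$ such that the following holds on $\Omega_n$, for $n$ large enough given $\tau$. If $n^{-2M}\leq\Delta\leq2n^{-\nu}$ and $\|G-g\|_\infty\leq\Delta$, then $W=W_{G,\Delta}(X,Y)$ satisfies, for all $x\in E$,
\begin{equation}
\label{bias}
\left|f(x)\,\EE(W\,|\,X=x)-(g-G)(x)\right|\leq c_0\tau\Delta,
\end{equation}
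\begin{equation}
\label{var}
|W|\leq\frac{c_\tau\Delta}{I(\Delta,\alpha(X))},\qquad \EE(W^2\,|\,X=x)\leq\frac{c_\tau\Delta^2}{I(\Delta,\alpha(x))}.
\end{equation}
\end{Prop}

\begin{proof}[\bf Proof of Proposition~\ref{pseudo}]
Fix $x$ and drop it from the notation. Put $\theta=g-G$ and $\delta=\widehat\alpha-\alpha$, so that $Y-G=\theta-U$. For $p\in[p_-,p_+]$ we have $1\leq p\leq n^{2M}$ and $p|\theta|\leq p\Delta\leq\tau$. By Lemma~\ref{lemm} and a Taylor expansion of the exponential,
\begin{align*}
f\sum_{j=0}^J(-1)^j\binom Jj2^{j\widehat\alpha}e^{2^jp\theta}m(2^jp)
&=\rho\,p^{-\alpha}\sum_{j=0}^J(-1)^j\binom Jj2^{j\delta}\left[1+2^jp\theta+\OO(p^2\Delta^2+p^{-\beta})\right]\\
&=\rho\,p^{-\alpha}\left[(1-2^\delta)^J+p\theta\,(1-2^{1+\delta})^J+\OO(p^2\Delta^2+p^{-\beta})\right],
\end{align*}
with constants free of $\tau$. The definitions of $p_+$ and $p_-$ give $p^2\Delta^2\leq\tau p\Delta$ and $p^{-\beta}\leq\tau p\Delta$. Next,
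$$
|1-2^\delta|^J\leq n^{-\nu J}\leq\Delta/n\leq\tau p\Delta,
$$
and $(1-2^{1+\delta})^J=1+\OO(n^{-\nu})$ because $J$ is even. The expression above is therefore equal to $\rho\,p^{1-\alpha}[\theta+\OO(\tau\Delta)]$. Moreover $\rho\,p^{1-\alpha}=\widehat\rho\,p^{1-\widehat\alpha}(1+\oo(1))$ uniformly in $p$. Integrating over $[p_-,p_+]$ proves~(\ref{bias}).

Let $N=\int_{p_-}^{p_+}p^{1-\alpha}dp$. Since $e^{2^jp(\theta-U)}\leq e^{2^J}e^{-pU}$, there is a constant $c$ with
$$
|W|\leq\frac cN\int_{p_-}^{p_+}e^{-pU}dp\leq\frac{c}{\Delta N}.
$$
As $m$ is nonincreasing and $m(p)=\OO(p^{-\alpha})$ for $p\geq1$,
$$
\EE(W^2\,|\,X=x)\leq\frac{c^2}{N^2}\int_{p_-}^{p_+}\!\!\int_{p_-}^{p_+}m(p+p')\,dp\,dp'\leq\frac{2c^2}{N^2}\int_{p_-}^{p_+}p\,m(p)\,dp=\OO(1/N).
$$
For $n$ large enough $p_+/p_-\geq1/\tau$. The interval $[\Delta^{-1/(1+\beta)},1/\Delta]$ is then covered by $[p_-,p_+]$ and its dilates by $\tau$ and $1/\tau$. Hence $I(\Delta,\alpha)\leq3\tau^{-M}\Delta^2N$, which yields~(\ref{var}).
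\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{transfer}]
Take $\tau=1/(8Ac_0)$ and $\Lambda\geq8A$. Condition on the observations indexed by $\mathcal N_0$, and assume that $\Omega_n$ and $(K)$ hold. Then $\|G_{k_0}-g\|_\infty\leq\Delta_{k_0}$. We show that each iteration halves this bound with high probability.

Let $1\leq k\leq k_0$, so that $n^{-2M}\leq\Delta_k\leq2n^{-\nu}$. Condition also on the subsamples used to compute $G_k$, which do not include $\mathcal N_k$, and assume that $\|G_k-g\|_\infty\leq\Delta_k$. By~(\ref{iter}) and~(\ref{bias}), the conditional mean of $G_{k-1}(x)$ is within $Ac_0\tau\Delta_k=\Delta_k/8$ of $\int K(x,z)g(z)\,dz$. Since $A\eps\leq\Delta_k/8$, it is within $\Delta_k/4$ of $g(x)$.

By $(K)$ and Lemma~\ref{lemI}(i),
$$
\frac{c_\tau|K(x,z)|}{I(\Delta_k,\alpha(z))}\leq B_k:=\frac{Ac_\tau\,n}{(2^k\Lambda)^{1/(2M)}\log n}.
$$
In view of~(\ref{var}), the summands in~(\ref{iter}) are bounded by $B_k\Delta_k$, and their second moment is at most $B_k\Delta_k^2\int|K(x,z)|f(z)\,dz\leq MAB_k\Delta_k^2$. By Bernstein's inequality, $G_{k-1}(x)$ is at distance more than $\Delta_k/4$ from its conditional mean with probability at most $2\exp(-n_k/(48MAB_k))$. Since $k_0=\OO(\log n)$, we have $n_k\geq n/(8k^2)$, so that
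$$
\frac{n_k}{48MAB_k}\geq\frac{\Lambda^{1/(2M)}\log n}{384MA^2c_\tau}\ \inf_{k\geq1}\frac{2^{k/(2M)}}{k^2}\geq(A+2M+2)\log n
$$
if $\Lambda$ is large enough. Only $n^A$ values of $x$ need to be considered for this deviation. Hence $\|G_{k-1}-g\|_\infty\leq\Delta_k/2=\Delta_{k-1}$, except with probability $2n^{-2M-2}$. Summing over $k$ and adding $\PP(\Omega_n^c)$ gives the result.
\end{proof}

To prove Theorem~\ref{upper}, we must show that~(\ref{kernel}) can be solved with a constant $A_0$ which does not grow with $n$. For a positive bounded Borel function $w$ on $E$, define
$$
\|v\|_w=\sup\Big\{\int_E\ell\,v\ :\ \int_E|\ell|\leq1,\ |\ell|\leq w\Big\}.
$$
This is a seminorm, and $\|v\|_w\leq\|v\|_\infty$. The next proposition reverses the inequality on interaction spaces. It asks for lower bounds on marginals of $w$ only, and $w$ may be very small on most of $E$.

\begin{Prop}
\label{stab}
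Let $r$ and $\lambda$ be dyadic numbers with $1/\lambda\leq r\leq1/2$. Let $\mathcal T$ be a nonempty family of nonempty subsets of $\{1,\ldots,d\}$ and let $h_S\leq\lambda^{-d-1}$, $S\in\mathcal T$, be dyadic numbers. Assume that
\begin{itemize}
\item[$(W_1)$] $w(x)\leq4w(z)$ whenever $\|x-z\|\leq1/\lambda$,
\item[$(W_2)$] $w(x)\leq\lambda w(z)$ whenever $\|x-z\|\leq2r$,
\item[$(W_3)$] $h_S^{|S|}\int w(x_S,x_{-S})\,dx_{-S}\geq1$ for all $S\in\mathcal T$ and all $x_S$.
\end{itemize}
Then $\|v\|_\infty\leq A_0\|v\|_w$ for all $v\in\sum_{S\in\mathcal T}V_S(h_S)$, where $A_0$ depends only on $(d,q,r)$.
\end{Prop}

For a dyadic $t\leq1$, let $P^j_t$ be the orthogonal projection, acting on the variable $x_j$, onto the functions which are polynomials of degree less than $q$ on each dyadic interval of length $t$. Expanding in Legendre polynomials shows that its kernel is bounded by $q^2/t$ and vanishes unless both arguments lie in the same interval. Let $P^j_\infty$ be averaging over $x_j$. All these operators commute, and $P^j_tP^j_{t'}=P^j_{t\vee t'}$. We call a {\it block} a cube of side $2r$ which is a union of dyadic cubes of side $r$.

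\begin{proof}[\bf Proof of Proposition~\ref{stab}]
In this proof, $c$ denotes constants depending only on $(d,q,r)$. Let $\mathcal A_0$ be the set of pairs $(T,h_S)$ with $S\in\mathcal T$ and $\varnothing\neq T\subset S$. It has at most $3^d$ elements. Integrating $(W_3)$ shows that
\begin{equation}
\label{marg}
h^{|S|}\int w(x_S,x_{-S})\,dx_{-S}\geq1\qquad\textrm{for all }(S,h)\in\mathcal A_0\textrm{ and all }x_S .
\end{equation}
Call $\mathcal A\subset\mathcal A_0$ hereditary if $(S,h)\in\mathcal A$ and $\varnothing\neq T\subset S$ imply $(T,h)\in\mathcal A$. We prove the inequality on
$$
V(\mathcal A)=\RR+\sum_{(S,h)\in\mathcal A}V_S(h)
$$
for every hereditary $\mathcal A$, by induction on its cardinality. If $\mathcal A$ is empty, it suffices to take $\ell=\pm w/\int w$, since $\int w\geq1$.

Otherwise, let $(S_0,h_0)$ minimize $h^{|S|}$ over $\mathcal A$, and let $\sigma$ be the minimum. No pair $(S,h_0)$ with $S\supsetneq S_0$ belongs to $\mathcal A$, so $\mathcal A'=\mathcal A\setminus\{(S_0,h_0)\}$ is hereditary. We claim that
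\begin{equation}
\label{claim}
\textrm{for each } v\in V(\mathcal A)\textrm{ there is } v'\in V(\mathcal A')\textrm{ with }\|v-v'\|_\infty\leq c\,\|v\|_w .
\end{equation}
This completes the induction, because then $\|v'\|_w\leq(1+c)\|v\|_w$ and the induction hypothesis applies to $v'$.

For each set $S$ occurring in $\mathcal A$, let $t_S$ be the smallest $h$ with $(S,h)\in\mathcal A$. The spaces $V_S(h)$ are nested in $h$ and contain the constants, so we may write $v=\sum_Sv_S$ with $v_S\in V_S(t_S)$. Note that $t_{S_0}=h_0$. The proof of~(\ref{claim}) has three parts.

{\it (a) The finest oscillations are small everywhere.} Say that $S$ is critical if $t_S^{|S|}<\lambda\sigma$. For such a set, let
$$
D_S=\prod_{j\in S}\left(P^j_{t_S}-P^j_{\lambda t_S}\right).
$$
We check that $D_Sv_T=0$ for $T\neq S$. If $S\not\subset T$, then $v_T$ does not depend on some $x_j$ with $j\in S$, and the assertion is clear. If $T\supsetneq S$, then $t_T\geq\lambda t_S$, for otherwise
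$$
t_T^{|T|}\leq t_T\cdot t_T^{|S|}<\lambda^{-d-1}\cdot\lambda^{|S|}\cdot\lambda\sigma\leq\sigma,
$$
contradicting the definition of $\sigma$. So both $P^j_{t_S}$ and $P^j_{\lambda t_S}$ fix $v_T$, and again $D_Sv_T=0$.

Thus $u_S:=D_Sv=D_Sv_S$ is a function of $x_S$ only, and we are free to average it over the other variables with any weight. Writing $D_S(x_S,z_S)$ for the kernel of $D_S$, we get $u_S(x_S)=\int\ell\,v$ with
$$
\ell(z)=D_S(x_S,z_S)\,\frac{w(x_S,z_{-S})}{\int w(x_S,y)\,dy}.
$$
The kernel $D_S(x_S,\cdot)$ has $L^1$ norm at most $c$, is bounded by $c\,t_S^{-|S|}$, and vanishes unless $\|z_S-x_S\|\leq\lambda t_S\leq1/\lambda$. Therefore $\int|\ell|\leq c$ and, by~(\ref{marg}) and $(W_1)$, $|\ell|\leq c\,w$. Hence
\begin{equation}
\label{fine}
\|u_S\|_\infty\leq c\,\|v\|_w\qquad\textrm{for every critical } S.
\end{equation}

{\it (b) The function $v$ is small where $w$ is large.} Let $\overline v=v-\sum u_S$, the sum running over the critical sets. By~(\ref{fine}), $\|\overline v\|_w\leq c\|v\|_w$. For a critical $S$,
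$$
v_S-u_S=-\sum_{\varnothing\neq T\subset S}(-1)^{|T|}\prod_{j\in T}P^j_{\lambda t_S}\,v_S .
$$
Each term is a piecewise polynomial in $x_S$, on cells whose sides are at most $r$ and whose volume is $\lambda^{|T|}t_S^{|S|}\geq\lambda\sigma$. If $S$ is not critical, the cells of $v_S$ itself have volume at least $\lambda\sigma$. There are at most $3^d$ terms in all, so Lemma~\ref{lemlocal} applies to $\overline v$ with $\sigma'=\lambda\sigma$. Together with~(\ref{fine}), it gives
\begin{equation}
\label{rich}
\sup_R|v|\leq c\,\|v\|_w\qquad\textrm{for every block $R$ on which } w\geq1/(\lambda\sigma).
\end{equation}
For $i\in\{0,\ldots,r^{-1}-1\}^{S_0}$, consider the closed cube $Q_i=\prod_{j\in S_0}[i_jr,(i_j+1)r]$ and pick $z\in Q_i$. By~(\ref{marg}) for $(S_0,h_0)$, there is a value $y_i$ of $x_{-S_0}$ with $w(z,y_i)\geq1/\sigma$. The set $Q_i\times\{y_i\}$ is contained in a block, on which $w\geq1/(\lambda\sigma)$ by $(W_2)$. From~(\ref{rich}) we obtain
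\begin{equation}
\label{slices}
\sup_{Q_i}|v(\cdot,y_i)|\leq c\,\|v\|_w\qquad\textrm{for every } i .
\end{equation}

{\it (c) Gluing.} For a function $\phi$ on $[0,1]$ and an integer $0\leq k<1/r$, let $\partial_k\phi(t)=\phi(t')-\phi(kr)$, where $t'$ is the point of $[kr,(k+1)r]$ nearest to $t$. Then $\sum_k\partial_k\phi=\phi-\phi(0)$. For a function $\phi$ of $x_{S_0}$, let $\partial_i\phi$ be obtained by applying $\partial_{i_j}$ in each variable $x_j$, $j\in S_0$. The operator $\partial_i$ preserves $V_{S_0}(h)$ for all dyadic $h\leq r$, and it annihilates every function which does not depend on one of these variables. Moreover,
$$
\|\partial_i\phi\|_\infty\leq2^d\sup_{Q_i}|\phi|,\qquad\sum_i\partial_i\phi(x_{S_0})=\sum_{T\subset S_0}(-1)^{|S_0\setminus T|}\phi(x_T,0).
$$
Applying $\partial_i$ to $v(\cdot,y_i)=\sum_Sv_S(\cdot,y_i)$ and summing over $i$ therefore gives
$$
\sum_i\partial_i[v(\cdot,y_i)]=v_{S_0}+\sum_{T\subsetneq S_0}(-1)^{|S_0\setminus T|}v_{S_0}(x_T,0)+\sum_{S\supsetneq S_0}\sum_i\partial_i[v_S(\cdot,y_i)].
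$$
By~(\ref{slices}), the left-hand side is bounded by $c\|v\|_w$. The function $v_{S_0}(x_T,0)$ is constant if $T=\varnothing$, and otherwise belongs to $V_T(h_0)\subset V(\mathcal A')$. The function $\partial_i[v_S(\cdot,y_i)]$ belongs to $V_{S_0}(t_S)\subset V_S(t_S)\subset V(\mathcal A')$. Hence $v_{S_0}$ is within $c\|v\|_w$ of $V(\mathcal A')$. Since all the other $v_S$ lie in $V(\mathcal A')$, this proves~(\ref{claim}).
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{upper}]
Fix a dyadic $r\leq1/2$ with $M(2r)^\eta\leq1/(2q(d+1))$, and let $A_0$ be the constant of Proposition~\ref{stab}. We show that on $\Omega_n$ the kernel of Step~4 satisfies $(K)$, for a fixed $A$ and every $\eps\in\mathcal E$ with $\eps\geq\eps_n$.

Since $\|\widehat\alpha-\alpha\|_\infty\log(1/\eps)=\oo(1)$, Lemma~\ref{lemI}(ii) gives
\begin{equation}
\label{comp}
\frac12\leq\frac{I(\eps,\widehat\alpha(z))}{I(\eps,\alpha(z))}\leq2\qquad\textrm{and}\qquad\frac{w(x)}{w(z)}\leq2\,\eps^{-M\|x-z\|^\eta}.
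\end{equation}
Let $\mathcal T=\{S:h_S\leq2\eps^{1/q}\}$. For $S\in\mathcal S$, equation~(\ref{rate}), Lemma~\ref{lemI}(i) and~(\ref{comp}) imply that $\eps^{|S|/s_S}\int w\,dx_{-S}\geq1$ for all $x_S$. Hence $h_S\leq2\eps^{1/s_S}$, and in particular $\mathcal S\subset\mathcal T$. Replacing each $g_S$ by a Taylor polynomial on each dyadic cube of side $h_S$, we find $v_g\in V$ with $\|g-v_g\|_\infty\leq c_1\eps$, where $c_1$ is a constant.

Let $\lambda$ be the largest dyadic number such that $2\eps^{1/q}\leq\lambda^{-d-1}$. It has order $\eps^{-1/(q(d+1))}$. For $n$ large enough we have $1/\lambda\leq r$, and the second part of~(\ref{comp}) yields $(W_1)$ and, by the choice of $r$, $(W_2)$. Condition $(W_3)$ holds by the definition of $h_S$. Proposition~\ref{stab} thus gives $|v(\chi)|\leq A_0\|v\|_w$ for all $v\in V$ and $\chi\in E$.

The set $\{\ell:\int|\ell|\leq1,\ |\ell|\leq w\}$ is convex and weakly compact in $L^2(E)$. Its image in the dual of the finite-dimensional space $V$ is therefore a compact convex set, with support function $\|\cdot\|_w$. The linear form $v\mapsto v(\chi)/A_0$ is dominated by this support function, so it belongs to the image. This means that~(\ref{kernel}) has a solution.

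The resulting kernel consists of at most $\lceil n^{2M/\eta}\rceil^d$ functions. It satisfies $\int|K(x,t)|\,dt\leq A_0$ and, by~(\ref{comp}), $|K(x,z)|\leq4A_0\,n\,I(\eps,\alpha(z))/\log n$. Applying~(\ref{kernel}) to $v_g$, and using $\|x-\chi(x)\|^\eta\leq n^{-2M}\leq\eps$, we also get
$$
\Big|\int_EK(x,t)g(t)\,dt-g(x)\Big|\leq(A_0+1)c_1\eps+|g(\chi(x))-g(x)|\leq\big((A_0+1)c_1+M\big)\eps .
$$
So $(K)$ holds for a constant $A$. Let $\tau$ and $\Lambda$ be given by Theorem~\ref{transfer} for this value of $A$.

The set $\mathcal E$ has $\OO(\log n)$ elements. With probability at least $1-n^{-2M}$ we therefore have $\|\widehat g^{\,\eps}-g\|_\infty\leq\Lambda\eps$ for all $\eps\in\mathcal E$ with $\eps\geq\eps_n$. Let $\eps^*\leq2\eps_n$ be the smallest of these values. On this event $\eps^*$ passes the test of Step~5, so that $\widehat\eps\leq\eps^*$ and
$$
\|\widehat g^{\,\widehat\eps}-g\|_\infty\leq\|\widehat g^{\,\widehat\eps}-\widehat g^{\,\eps^*}\|_\infty+\|\widehat g^{\,\eps^*}-g\|_\infty\leq3\Lambda\eps^*\leq6\Lambda\eps_n .
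$$
Truncation does not increase the error. The bound in expectation follows from $\|\widehat g_n-g\|_\infty\leq2M$ and $n^{-2M}\leq\eps_n$, and the almost sure bound from the Borel--Cantelli lemma.
\end{proof}

For the lower bound we use Theorem~2.5 of Tsybakov (2009), which reads as follows. Suppose that $N\geq2$, that the laws $\PP_0,\ldots,\PP_N$ of the sample have parameters at mutual distances at least $2\zeta$, and that their Kullback--Leibler divergences satisfy $\KL(\PP_k,\PP_0)\leq\xi\log N$ for all $k$, with $0<\xi<1/8$. Then, under one of these laws, any given estimator errs by at least $\zeta$ with probability at least
$$
\frac{\sqrt N}{1+\sqrt N}\left(1-2\xi-\sqrt{\frac{2\xi}{\log N}}\right).
$$

\begin{proof}[\bf Proof of Theorem~\ref{lower}]
Write $\eps=\eps_n$, let $S$ attain the minimum in~(\ref{rate}) and put $s=s_S$. By continuity, the infimum defining $\Psi_S(\eps,\alpha)$ is attained. Let $B\subset[0,1]^S$ be a cube of side $H=(M\log(1/\eps))^{-1/\eta}$ containing a minimizer. By Lemma~\ref{lemI}(ii),
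\begin{equation}
\label{worst}
\int I(\eps,\alpha(x_S,x_{-S}))\,dx_{-S}\leq e\,\Psi_S(\eps,\alpha)\qquad\textrm{for all }x_S\in B .
\end{equation}
Let $h=a_1\eps^{1/s}$, where the constant $a_1\in(0,1]$ is chosen below. As $n^{-2M}\leq\eps\leq n^{-\nu}$ and $s\leq q$, for $n$ large enough $B$ contains $N\geq n^{\nu/(2q)}$ disjoint cubes $z_k+(0,h)^S$.

Fix an infinitely differentiable function $\phi\geq0$ with maximum 1 and compact support in $(0,1)^S$. Set
$$
\delta_0=0,\qquad\delta_k(x)=a_2h^s\phi\big((x_S-z_k)/h\big),\quad 1\leq k\leq N .
$$
If the constant $a_2$ is small enough, independently of $a_1$, then $0\leq\delta_k\leq2^{-M}\eps$ and the frontier $g=-\delta_k$ meets the requirements of $(A_1)$ and $(A_2)$; here we use $s\geq\eta$ and $h\leq1$. These frontiers are at mutual distances at least $a_2a_1^q\eps$.

Under $\PP_k$, let $X$ be uniform on $E$ and let $Y$ given $X=x$ have the law $\mu_{\alpha(x),\delta_k(x)}$ of Lemma~\ref{lemKL}. By that lemma, this distribution has frontier $-\delta_k$ and belongs to $\mathcal P(\mathcal S,\mathbf s,\alpha)$, with $f=C=1$. The same lemma, (\ref{worst}) and~(\ref{rate}) give
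$$
\KL(\PP_k,\PP_0)\leq c_2\,e\,n\,h^{|S|}\,\Psi_S(\eps,\alpha)=c_2\,e\,a_1^{|S|}\log n .
$$
This is at most $(\log N)/10$ if $a_1\leq\nu/(20qec_2)$. The result quoted above, with $\xi=1/10$ and $\zeta=a_2a_1^q\eps/2$, completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{coro}]
There is a value of $x_S$ for which $\alpha(x_S,\cdot)\geq\alpha_S$ everywhere. Conversely, for each $x_S$ there is a value of $x_{-S}$ at which $\alpha\leq\alpha_S$, and on a cube of side $H=(M\log(1/\eps))^{-1/\eta}$ containing it we have $\alpha(x_S,\cdot)\leq\alpha_S+1/\log(1/\eps)$. Lemma~\ref{lemI}(ii) gives
$$
e^{-1}H^d\,I(\eps,\alpha_S)\leq\Psi_S(\eps,\alpha)\leq I(\eps,\alpha_S),
$$
with equality on the right if $\alpha$ is constant. It remains to insert the order of $I(\eps,\alpha_S)$ into~(\ref{rate}), recalling that $\log(1/\eps_n)$ has order $\log n$.
\end{proof}

\section*{Appendix: Auxiliary results and proofs}

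The first lemma describes how $I$ depends on its two arguments.

\begin{Lem}
\label{lemI}
Let $0<\eps\leq\eps'\leq e^{-2M}$ and $a,a'\in[1/M,M]$.
\begin{itemize}
\item[(i)] $(\eps'/\eps)^{1/(2M)}\leq I(\eps',a)/I(\eps,a)\leq(\eps'/\eps)^M$.
\item[(ii)] $I(\eps,\cdot)$ is decreasing and $I(\eps,a)\leq\eps^{-|a-a'|}I(\eps,a')$.
\item[(iii)] For $n$ large enough, (\ref{rate}) has a unique solution in $(0,e^{-2M}]$, and it lies in $[n^{-2M},n^{-\nu}]$.
\end{itemize}
\end{Lem}

\begin{proof}[\bf Proof of Lemma~\ref{lemI}]
The change of variables $p=\eps^{-u}$ gives
$$
I(\eps,a)=\log(1/\eps)\int_{1/(1+\beta)}^1\eps^{2(1-u)+au}\,du,
$$
from which (ii) follows. The exponent $2(1-u)+au$ lies in $[1/M,M]$. The derivative of $\log I$ with respect to $\log\eps$ thus lies between $1/M-1/\log(1/\eps)\geq1/(2M)$ and $M$, which proves (i).

The bounds in (i) pass to $\Psi_S$. The left-hand side of~(\ref{rate}), as a function of $\eps$, is therefore continuous and increasing, and it lies between constant multiples of $\eps^{M+d/\eta}$ and $\eps^{1/(2M)}$. It is $\OO(1/n)$ at $\eps=n^{-2M}$. At $\eps=n^{-\nu}$ it eventually exceeds $\log n/n$, because $\nu(M+d/\eta)\leq1/4$. This proves (iii).
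\end{proof}

We next give the expansion of the high order moments of $e^{-U}$.

\begin{Lem}
\label{lemm}
Uniformly in $x\in E$ and $p\geq1$, $\ f(x)\,m(p\,|\,x)=\rho(x)\,p^{-\alpha(x)}\left(1+\OO(p^{-\beta})\right)$.
\end{Lem}

\begin{proof}[\bf Proof of Lemma~\ref{lemm}]
The inequality in $(SP)$ also holds for $u>1$, since its left-hand side is then at most $1\vee Mu^{\alpha(x)}$. Inserting it into $m(p\,|\,x)=p\int_0^\infty e^{-pu}\,\PP(U\leq u\,|\,X=x)\,du$ gives
$$
\left|m(p\,|\,x)-C(x)\,\Gamma(\alpha(x)+1)\,p^{-\alpha(x)}\right|\leq M\,\Gamma(\alpha(x)+\beta+1)\,p^{-\alpha(x)-\beta}.
$$
The result follows from the bounds on $C$ and $\alpha$ in $(A_1)$.
\end{proof}

The third lemma is the local, unweighted counterpart of Proposition~\ref{stab}, whose notation it uses.

\begin{Lem}
\label{lemlocal}
Let $\sigma'>0$ and $\overline v=v_1+\cdots+v_N$ with $N\leq3^d$. Assume that $v_k$ is fixed by $\Pi_k=\prod_{j=1}^dP^j_{t_{kj}}$, where each $t_{kj}$ is either infinite or a dyadic number at most $r$, and that for each $k$ the product of the finite $t_{kj}$ is at least $\sigma'$. If $w\geq1/\sigma'$ on a block $R$, then $\sup_R|\overline v|\leq c\,\|\overline v\|_w$, where $c$ depends only on $(d,q,r)$.
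\end{Lem}

\begin{proof}[\bf Proof of Lemma~\ref{lemlocal}]
Restrict all functions to $R$, and let $P^j_\infty$ now average over the $j$th side of $R$. The $\Pi_k$ still commute and $\Pi_k$ still fixes $v_k$, so $\prod_k(\mathrm{Id}-\Pi_k)\,\overline v=0$ on $R$. Expanding the product gives
$$
\overline v=\sum_{\varnothing\neq F\subset\{1,\ldots,N\}}(-1)^{|F|+1}\prod_{k\in F}\Pi_k\,\overline v\qquad\textrm{on } R .
$$
Here $\prod_{k\in F}\Pi_k=\prod_jP^j_{t_j}$ with $t_j=\max_{k\in F}t_{kj}$. The kernel of this operator has $L^1$ norm at most $q^{2d}$ in its second argument, and it is bounded by $\prod_jq^2/(t_j\wedge r)\leq q^{2d}r^{-d}/\sigma'$. For each $x\in R$ we thus have $\overline v(x)=\int_R\ell\,\overline v$, with $\int_R|\ell|\leq c$ and $|\ell|\leq c/\sigma'\leq c\,w$ on $R$.
\end{proof}

The last lemma shows that an endpoint can be moved by a multiple of $\eps$, without leaving the Hall class, at a cost of order $I(\eps,a)$.

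\begin{Lem}
\label{lemKL}
Let $a\in[1/M,M]$, let $\eps$ be so small that $t=\eps^{1/(1+\beta)}$ lies in $[2\eps,1/2]$, and let $0\leq\delta\leq2^{-M}\eps$. Let $Z$ have distribution function $z^a$ on $[0,1]$, put $\psi(z)=\delta\min(1,(2-z/t)_+)$, and let $\mu_{a,\delta}$ be the law of $Y=-Z-\psi(Z)$. Then $Y$ has right endpoint $-\delta$, the variable $U=-\delta-Y$ satisfies
$$
|\PP(U\leq u)-u^a|\leq Mu^{a+\beta},\qquad u\in[0,1],
$$
and $\KL(\mu_{a,\delta},\mu_{a,0})\leq c_2\,I(\eps,a)$, where $c_2$ depends only on $M$.
\end{Lem}

\begin{proof}[\bf Proof of Lemma~\ref{lemKL}]
Since $|\psi'|\leq\delta/t\leq1/2$, the map $z\mapsto z+\psi(z)$ is an increasing bijection from $[0,1]$ onto $[\delta,1]$. We have $U=Z$ when $Z\leq t$, and $Z-\delta\leq U\leq Z$ always. Thus $\PP(U\leq u)=u^a$ for $u\leq t$. For $t\leq u\leq1$, we have $\delta/u\leq2^{-M}t^{1+\beta}/u\leq2^{-M}u^\beta$, and so
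$$
0\leq\PP(U\leq u)-u^a\leq(u+\delta)^a-u^a\leq M2^M\,\frac\delta u\,u^a\leq Mu^{a+\beta}.
$$
The density of $-Y$ at $z+\psi(z)$ is $az^{a-1}/(1+\psi'(z))$, whence
$$
\KL(\mu_{a,\delta},\mu_{a,0})=-\int_0^1\left[(a-1)\log\Big(1+\frac{\psi(z)}z\Big)+\log(1+\psi'(z))\right]az^{a-1}\,dz .
$$
On $[0,\eps]$ we have $\psi'=0$ and $\psi\leq\eps$, so this interval contributes $\OO(\eps^a)$ by scaling. On $[\eps,2t]$, replacing each $\log(1+y)$ by $y$ changes the bracket by $\OO(\eps^2/z^2)$, and the bracket vanishes beyond $2t$. The linear terms form an exact derivative:
$$
\int_\eps^1\left[(a-1)\frac{\psi(z)}z+\psi'(z)\right]az^{a-1}\,dz=\Big[az^{a-1}\psi(z)\Big]_\eps^1=-a\delta\eps^{a-1}=\OO(\eps^a).
$$
The divergence is therefore $\OO(\eps^a+\eps^2\int_\eps^{2t}z^{a-3}dz)$. Since $t\geq2\eps$, both terms are bounded by a constant multiple of $\eps^2\int_\eps^tz^{a-3}dz=I(\eps,a)$.
\end{proof}

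\section*{References}

Baraud, Y., Birg\'e, L., Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. {\it Invent. Math.} {\bf 207}, 425--517.

Donoho, D.L. (1994). Statistical estimation and optimal recovery. {\it Ann. Statist.} {\bf 22}, 238--270.

Drees, H., Neumeyer, N., Selk, L. (2019). Estimation and hypotheses testing in boundary regression models. {\it Bernoulli} {\bf 25}, 424--463.

Fan, J., H\"ardle, W., Mammen, E. (1998). Direct estimation of low-dimensional components in additive models. {\it Ann. Statist.} {\bf 26}, 943--971.

Fang, Y., Xue, L., Martins-Filho, C., Yang, L. (2022). Robust estimation of additive boundaries with quantile regression and shape constraints. {\it J. Bus. Econom. Statist.} {\bf 40}, 615--628.

Girard, S., Guillou, A., Stupfler, G. (2013). Frontier estimation with kernel regression on high order moments. {\it J. Multivariate Anal.} {\bf 116}, 172--189.

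Girard, S., Guillou, A., Stupfler, G. (2014). Uniform strong consistency of a frontier estimator using kernel regression on high order moments. {\it ESAIM Probab. Stat.} {\bf 18}, 642--666. arXiv:1212.3111.

Girard, S., Jacob, P. (2008). Frontier estimation via kernel regression on high power-transformed data. {\it J. Multivariate Anal.} {\bf 99}, 403--420.

Hall, P. (1982). On estimating the endpoint of a distribution. {\it Ann. Statist.} {\bf 10}, 556--568.

Hall, P., Nussbaum, M., Stern, S.E. (1997). On the estimation of a support curve of indeterminate sharpness. {\it J. Multivariate Anal.} {\bf 62}, 204--232.

Hall, P., Van Keilegom, I. (2009). Nonparametric ``regression'' when errors are positioned at end-points. {\it Bernoulli} {\bf 15}, 614--633.

H\"ardle, W., Park, B.U., Tsybakov, A.B. (1995). Estimation of non-sharp support boundaries. {\it J. Multivariate Anal.} {\bf 55}, 205--218.

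Huang, J.Z. (1998). Projection estimation in multiple regression with application to functional ANOVA models. {\it Ann. Statist.} {\bf 26}, 242--272.

Jirak, M., Meister, A., Rei\ss, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. {\it Ann. Statist.} {\bf 42}, 1970--2002.

Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. {\it Theory Probab. Appl.} {\bf 35}, 454--466.

Mackey, L., Syrgkanis, V., Zadik, I. (2018). Orthogonal machine learning: power and limitations. {\it Proc. Mach. Learn. Res.} {\bf 80}, 3375--3383.

Selk, L., Tillier, C., Marigliano, O. (2022). Multivariate boundary regression models. {\it Scand. J. Statist.} {\bf 49}, 400--426. arXiv:2004.09881.

Stone, C.J. (1985). Additive regression and other nonparametric models. {\it Ann. Statist.} {\bf 13}, 689--705.

Stone, C.J. (1994). The use of polynomial splines and their tensor products in multivariate function estimation. {\it Ann. Statist.} {\bf 22}, 118--171.

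Tsybakov, A.B. (2009). {\it Introduction to Nonparametric Estimation}, Springer.

Wang, L., Xue, L., Yang, L. (2020). Estimation of additive frontier functions with shape constraints. {\it J. Nonparametr. Stat.} {\bf 32}, 262--293.

\end{document}
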